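\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Minimax Rate for\\ Federated Transfer Learning with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much a target site can gain from related data held elsewhere depends on how similar those data are and on how well they must be protected. Li, Tian, Feng and Yu determined this trade-off for linear regression under federated differential privacy. We give a short proof of both halves of their result. For the lower bound, we apply one second-moment inequality to the martingale increments of the estimator and finish with the divergence theorem. No prior, van Trees inequality, Fisher information of the transcript or tail estimate is needed. For the upper bound, we show that it suffices to average local estimators, in a single round and with a fixed clipping level. The lower bound now holds with constant probability, rather than only in mean square, and under fewer conditions.
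\end{abstract}

\section{Introduction}

Institutions that study the same question often cannot pool their records, and their populations rarely agree exactly. \citet{LTFY} modelled the first obstacle by requiring each site to privatise whatever it sends, and the second by letting the parameter vary between sites. Their central result is the minimax rate for low-dimensional linear regression in this model. It consists of an upper bound and a lower bound, their Theorems 3 and 4.\footnote{Numbering refers to the revised version of their paper, which includes a section on M-estimation.}

In this paper we prove both bounds by simpler means. The rest of this section describes the problem. Section~\ref{sec:reg} states our two theorems and deduces the original bounds from them, and Section~\ref{sec:ext} carries the lower bound over to mean estimation. Complete proofs are in the Appendices.

\subsection{Federated transfer learning}

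There is a target site, labelled $0$, and there are $K\ge1$ source sites. Site $k$ holds $n_k$ independent copies of a pair $(X,Y)\in\R^d\times\R$ with
\[
Y=\ip{X}{\beta^{(k)}}+\xi,
\]
where $\xi$ has mean zero and is independent of $X$. The sites are independent, and the laws of $X$ and $\xi$ may depend on $k$. The object of interest is $\beta=\beta^{(0)}$. For $\mA\subseteq[K]$ and $h\ge0$, both unknown to the statistician, let
\[
\Theta(\mA,h)=\Big\{(\beta^{(k)})_{k=0}^K:\ \|\beta^{(k)}-\beta\|\le h\text{ for }k\in\mA,\ \ \|\beta^{(k)}-\beta\|>h\text{ for }k\in[K]\setminus\mA\Big\}.
\]

\subsection{Privacy framework}

A randomised map $Q$ is $(\epsilon,\delta)$-differentially private \citep[DP,][]{DMNS} if $Q(E\mid D)\le e^\epsilon Q(E\mid D')+\delta$ for all events $E$ and all data sets $D,D'$ that differ in one record. The federated version is as follows.

\begin{defn}[\citealp{LTFY}]
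Split the records of each site in advance into $T$ disjoint batches. In round $t$, each site publishes a message computed from its $t$-th batch, the messages of earlier rounds and fresh randomness. The protocol is \emph{$(\epsilon,\delta)$-federated DP} (FDP) if, for every value of the earlier messages, each message is an $(\epsilon,\delta)$-DP function of its batch. An estimator is a function of the published messages.
\end{defn}

We take $\delta\le1/2$ throughout, since bounds involving $\log(1/\delta)$ degenerate as $\delta\to1$.

\subsection{Minimax risk under FDP constraints}

The minimax risk is the least worst-case error over $\Theta(\mA,h)$ that an FDP protocol and an estimator can achieve together. With $\mA_0=\{0\}\cup\mA$, define
\begin{equation}\label{eq:rate}
u_k(\epsilon)=n_k\wedge\frac{n_k^2\epsilon^2}{d},\qquad
\Psi(\epsilon)=\sqrt{\frac{d}{u_0(\epsilon)}}\ \wedge\ \Bigg(h\vee\sqrt{\frac{d}{\sum_{k\in\mA_0}u_k(\epsilon)}}\Bigg).
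\end{equation}
The result of \citet{LTFY} is that, under conditions recalled in Section~\ref{sec:reg}, the minimax $\ell_2$-error is $\Psi(\epsilon)$ up to logarithmic factors.

\subsection{Contributions}

Each half of the proof rests on one observation.

\emph{Lower bound.} Reveal the messages one at a time, and write the estimator as its mean plus a sum of martingale increments. Given the past, each increment is a bounded DP function of a single batch. An inequality for one private mechanism therefore applies to it, and orthogonality of the increments adds the contributions in squares. This produces $\sum_ku_k$. The inequality needs only second moments, because we use privacy \emph{after} fixing the value of the record in question.

\emph{Upper bound.} While no residual is clipped, noisy gradient descent for least squares is a linear recursion. Its error is then a centred sub-Gaussian vector plus a geometrically small term. Local estimators can thus be averaged directly, and no federated optimisation is needed.

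Table~\ref{tab} shows what these observations replace.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.14\textwidth}p{0.42\textwidth}p{0.34\textwidth}}
\toprule
& \citet{LTFY} & This paper\\
\midrule
Lower bound & Two arguments: a tracing attack with a truncated Gaussian prior; and the van Trees inequality with a chain rule and a trace bound for Fisher information. Both need tail estimates. & One argument: Lemma~\ref{lem:corr}, orthogonality and the divergence theorem.\\[4pt]
Upper bound & Local gradient descent, then federated gradient descent over logarithmically many rounds. Both estimate a variance privately at every step. & Local gradient descent with fixed clipping and one noisy count, then a weighted average.\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related work}

We discuss lower bounds under central privacy, lower bounds under federated privacy, and algorithms.

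Correlating a private output with the score of one record is the fingerprinting, or score attack, method \citep{BUV,CWZ21,CWZ23}. Lemma~\ref{lem:corr} is a version of its basic inequality without the tail term; for pure local privacy, a second-moment bound of this kind is due to \citet{BCO}. The divergence theorem has been used in fingerprinting by \citet{PH} and \citet{LT}. Deriving a minimax bound from the derivative of the mean of an estimator goes back to \citet{HL}. \citet{FLT} recently gave short proofs, through mutual information, of central lower bounds for mean estimation, selection and principal component analysis.

For federated problems, \citet{CCV} and \citet{XLY} bound the Fisher information of the transcript and apply the van Trees inequality, and \citet{LTFY} import this argument. Our martingale step is dual to their chain rule: it decomposes the estimator, which can be taken bounded, instead of the score of the transcript. The cleanest form of the van Trees approach that we know is that of \citet{CL}, which even allows records to be reused. It assumes zero-concentrated DP, which $(\epsilon,\delta)$-DP does not imply when $\delta>0$, so it does not yield the theorem considered here. The two parameter configurations in our lower bound are those of \citet{LTFY}.

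One-pass noisy gradient descent with adaptive clipping was analysed by \citet{VTJ}. \citet{Brown} showed that a fixed clipping level suffices for Gaussian data, by comparison with the unclipped iteration, and we use the same device. Averaging local estimators is classical \citep[e.g.][]{ZDW}. For general private M-estimators its error bound contains a bias that does not average out \citep{APP}, whereas in the linear model this bias is negligible. The rule of keeping the sources whose estimates lie near that of the target is taken from \citet{LTFY}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|V\|_{L^2}=(\E\|V\|^2)^{1/2}$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian Orlicz norm. The map $\Pi_r$ is the projection onto the centred Euclidean ball of radius $r$. A random vector $z$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\ip{x}{z}}\le e^{\sigma^2\|x\|^2/2}$ for all $x$; the values of $\sigma^2$ add over independent summands. The letter $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the constant $L$ below. We set $N=\sum_{k=0}^Kn_k$ and, for a failure probability $\eta\in(0,1/2]$, $\ell=\log(N/\eta)$.

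\section{Low-Dimensional Linear Regression}\label{sec:reg}

\subsection{Federated private linear regression}

We collect the constants of the model into one.

\begin{asp}\label{asp}
For some $L\ge1$ we have $\|\beta\|\le L$ and, at every site, $n_k\ge n_0/L$, $L^{-1}I\preceq\E XX^\top\preceq LI$, $\|\xi\|_{\psi_2}\le L$ and $\|\ip{x}{X}\|_{\psi_2}\le L\|x\|$ for all $x$.
\end{asp}

The algorithm uses positive constants $C_R,C_\tau,C_\lambda,M,p$, which depend only on $L$ and are chosen in the proof. Set $J=\lceil8L^2\log N\rceil$, $R=C_R\sqrt d$, $\tau=C_\tau\sqrt\ell$, and
\[
\sigma_k^2=\frac{\log N}{n_k}+\frac{d\,\ell\log^2(N)\log(1/\delta)}{n_k^2\epsilon^2},\qquad
\lambda=C_\lambda\sigma_0\sqrt{d+\log(1/\eta)}.
\]

\begin{alg}[One-round federated linear regression]\label{alg}\leavevmode
\begin{enumerate}[leftmargin=*]
\item Site $k$ forms disjoint blocks $I_0,\dots,I_J$ of $b=\lfloor n_k/(J+1)\rfloor$ records each. It sets $\bar X_i=X_i\mathbf 1\{\|X_i\|\le R\}$ and $\gamma=\sqrt{2\log(2/\delta)}/(b\epsilon)$, and draws independent standard Gaussians $G_0\in\R$ and $G_1,\dots,G_J\in\R^d$.
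\item Starting from $\theta_0=0$, it computes
\[
\theta_j=\theta_{j-1}+\frac1{2L}\bigg\{\frac1b\sum_{i\in I_j}\bar X_i\,\Pi_\tau\big(Y_i-\ip{X_i}{\theta_{j-1}}\big)+2R\tau\gamma\,G_j\bigg\},\qquad j\in[J].
\]
\item It publishes $\hat\beta^{(k)}=\theta_J$ and $F_k=b^{-1}\sum_{i\in I_0}\mathbf 1\{|Y_i|>M\}+\gamma G_0$.
\item The server sets $\hat\mA=\{k\in[K]:F_k\le2p,\ \|\hat\beta^{(k)}-\hat\beta^{(0)}\|\le3\lambda\}$. It outputs $\tilde\beta=\Pi_L\big(\sum_{k\in\{0\}\cup\hat\mA}v_k\hat\beta^{(k)}\big)$, with weights $v_k\propto\sigma_k^{-2}$ that sum to one.
\end{enumerate}
\end{alg}

The count $F_k$ is needed because the source coefficients are unbounded. It discards the sources for which the clipping level is too low.

\begin{thm}\label{thm:upper}
Let $\epsilon\in(0,1)$ and $\delta>0$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-FDP with $T=1$. Suppose that Assumption~\ref{asp} holds, that the coefficients lie in $\Theta(\mA,h)$ with $\|\beta^{(k)}-\beta\|>5\lambda$ for $k\in[K]\setminus\mA$, and that
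\begin{equation}\label{eq:n}
n_0\ge C_0\log(N)\Big\{\ell+\frac{d\sqrt{\ell\log(1/\delta)}}{\epsilon}\Big\}
\end{equation}
for a large enough $C_0=C_0(L)$. Then, with probability at least $1-5(K+1)\eta$,
\begin{equation}\label{eq:upper}
\|\tilde\beta-\beta\|\lesssim\lambda\wedge\Bigg(h+\sqrt{\frac{d+\log(1/\eta)}{\sum_{k\in\mA_0}\sigma_k^{-2}}}\Bigg).
\end{equation}
\end{thm}

This gives the full guarantee of Theorem 3 of \citet{LTFY}, logarithms included, for Algorithm~\ref{alg} in place of their algorithm. We check this point by point.

\begin{itemize}[leftmargin=*]
\item (Conditions). Their hypotheses imply Assumption~\ref{asp} and $\log N\asymp\log n_0$. They also imply
\begin{equation}\label{eq:theirs}
b_0\wedge\frac{b_0^2\epsilon^2}{d}\gtrsim d\,\ell\log(n_0)\log(1/\delta),\qquad\text{where }b_0=\frac{n_0}{\log n_0},
\end{equation}
which gives \eqref{eq:n} with a factor $\sqrt{\log n_0}$ to spare.

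\item (Rate). Their bound is $\mathrm{(I)}\wedge\mathrm{(II)}$ with probability $1-14(K+1)\eta$, where
\begin{align*}
\mathrm{(I)}&\asymp\log\Big(\frac{\log n_0}{\eta}\Big)\sqrt{\frac{d\log n_0}{n_0}}+\frac{d\,\ell^2\sqrt{\log(1/\delta)\log(\log(n_0)/\eta)}}{n_0\epsilon},\\
\mathrm{(II)}&\asymp h+\ell^2\sqrt{\frac{d\log(1/\delta)}{\sum_{k\in\mA_0}u_k(\epsilon)}}.
\end{align*}
Since $d+\log(1/\eta)\lesssim d\log(1/\eta)\le d\ell$, we have $\lambda\lesssim\mathrm{(I)}$. Since also $\sigma_k^2\lesssim\ell^3\log(1/\delta)/u_k(\epsilon)$, the second term in \eqref{eq:upper} is $\lesssim\mathrm{(II)}$.

\item (Separation). They require the sources outside $\mA$ to be at distance at least a large multiple of $\mathrm{(I)}$ from $\beta$. This exceeds $5\lambda$.

\item (Large $\epsilon$). If $\epsilon\ge1$, run the algorithm with $\epsilon=1/2$. The bound on $b_0$ in \eqref{eq:theirs} then gives both \eqref{eq:n} and $\sigma_k^2\asymp\log(N)/n_k$, so the same comparisons hold.
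\end{itemize}

\subsection{Optimality and minimax lower bound}

\begin{thm}\label{thm:lower}
Suppose that at every site $\xi\sim\mathcal N(0,1)$ and $X$ has any fixed law with $\E XX^\top\preceq LI$, where $L\ge1$. Let $\epsilon\in(0,1]$ and $\epsilon_*=\epsilon+\sqrt{d\delta}$. For all $\mA$, $h$ and $T$, every $(\epsilon,\delta)$-FDP protocol and every estimator $\hat\beta$, there is a point of $\Theta(\mA,h)$ at which
\[
\P\bigg(\|\hat\beta-\beta\|\ge\frac{\Psi(\epsilon_*)}{16\sqrt L}\bigg)\ge\frac17.
\]
\end{thm}

In particular, the minimax mean squared error is $\gtrsim\Psi(\epsilon_*)^2$. Both claims of Theorem 4 of \citet{LTFY} follow.

\begin{itemize}[leftmargin=*]
\item (First claim). Let $\delta<n_0^{-2}$ and $h\le\sqrt d$. Then $n_0^2\epsilon_*^2/d\le2n_0^2\epsilon^2/d+2$, so $u_0(\epsilon_*)\le4\{u_0(\epsilon)\vee1\}$ and
\[
\Psi(\epsilon_*)^2\ge\frac14\Big(\frac{d}{u_0(\epsilon)}\wedge d\wedge h^2\Big)\asymp\Big(\frac d{n_0}+\frac{d^2}{n_0^2\epsilon^2}\Big)\wedge h^2.
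\]
\item (Second claim). Let $d\delta\lesssim\epsilon^2$, which is weaker than their condition $d\delta\log(1/\delta)\lesssim\epsilon^2$. Then $\epsilon_*\asymp\epsilon$, and the bound is of order $\Psi(\epsilon)^2$.
\end{itemize}

Their condition $d\log(1/\delta)\lesssim n_0$ and their condition on the batch sizes are not needed. They also note that their lower bound covers only the squared loss. Theorem~\ref{thm:lower} bounds the error in probability, as Theorem~\ref{thm:upper} does.

\section{Extension to Univariate Mean Estimation}\label{sec:ext}

Taking $d=1$ and $X\equiv1$ gives the Gaussian location model. Theorem 2 of \citet{LTFY} is a lower bound for mean estimation, proved on this model by a third argument, based on Le Cam's method. It assumes $T=1$ and $\delta<\epsilon/(K+1)$. Changing one estimate in our proof recovers it, and for every $T$.

\begin{thm}\label{thm:mean}
Let $d=1$, $X\equiv1$, $\xi\sim\mathcal N(0,1)$, $\epsilon>0$ and $\delta\le\epsilon/(K+1)$. Then the conclusion of Theorem~\ref{thm:lower} holds with threshold $\Psi(\epsilon)/48$.
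\end{thm}

\section{Conclusion}

The sum over sites in \eqref{eq:rate} has the same origin in both bounds: variances add, over independent local estimators in one case and over martingale increments in the other. Under the conditions of Theorem~\ref{thm:upper}, and for $d\delta\lesssim\epsilon^2$, interaction can therefore improve the rate by logarithmic factors at most. We have not revisited the upper bounds of \citet{LTFY} for mean estimation, sparse regression or general M-estimation. In the last two problems local estimators are biased, so plain averaging should not be expected to suffice.

{\small
\begin{thebibliography}{99}
\bibitem[Auddy et~al.(2026)]{APP} A.~Auddy, X.~Peng and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
\bibitem[Barnes et~al.(2020)]{BCO} L.~P. Barnes, W.-N. Chen and A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
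\bibitem[Brown et~al.(2024)]{Brown} G.~Brown, K.~Dvijotham, G.~Evans, D.~Liu, A.~Smith and A.~Thakurta. Private gradient descent for linear regression: tighter error bounds and instance-specific uncertainty estimation. arXiv:2402.13531, 2024.
\bibitem[Bun et~al.(2014)]{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem[Cai and Li(2026)]{CL} T.~T. Cai and Y.~Li. A van Trees lower bound for fully interactive differentially private federated learning. arXiv:2605.19813, 2026.
\bibitem[Cai et~al.(2021)]{CWZ21} T.~T. Cai, Y.~Wang and L.~Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Cai et~al.(2023)]{CWZ23} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
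\bibitem[Cai et~al.(2024)]{CCV} T.~T. Cai, A.~Chakraborty and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.
\bibitem[Dwork and Roth(2014)]{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.
\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Feldman et~al.(2026)]{FLT} V.~Feldman, X.~Lyu and K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
\bibitem[Hodges and Lehmann(1951)]{HL} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. In \emph{Proceedings of the Second Berkeley Symposium}, 1951.
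\bibitem[Hsu et~al.(2012)]{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.
\bibitem[Li et~al.(2024)]{LTFY} M.~Li, Y.~Tian, Y.~Feng and Y.~Yu. Federated transfer learning with differential privacy. arXiv:2403.11343, 2024.
\bibitem[Lyu and Talwar(2024)]{LT} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem[Portella and Harvey(2024)]{PH} V.~S. Portella and N.~Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
\bibitem[Varshney et~al.(2022)]{VTJ} P.~Varshney, A.~Thakurta and P.~Jain. (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686, 2022.
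\bibitem[Vershynin(2012)]{V} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
\bibitem[Xue et~al.(2024)]{XLY} G.~Xue, Z.~Lin and Y.~Yu. Optimal estimation in private distributed functional data analysis. arXiv:2412.06582, 2024.
\bibitem[Zhang et~al.(2013)]{ZDW} Y.~Zhang, J.~C. Duchi and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14, 2013.
\end{thebibliography}}

\appendix
\section*{Appendices}

Appendix~\ref{app:reg} proves Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Appendix~\ref{app:mean} proves Theorem~\ref{thm:mean}. The upper bound uses three standard facts, (F1)--(F3), stated in Appendix~\ref{app:aux}. The lower bounds use no cited result.

\section{Technical Details of Section~\ref{sec:reg}}\label{app:reg}

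\subsection{Private linear regression on a single data set}

The constants are chosen in the order $p,M,B,C_R,C_\tau,C_\lambda,C_0$. The first three are fixed at the start of Appendix~\ref{app:upper}; here $B$ may be any constant depending only on $L$. By \eqref{eq:n} and $n_k\ge n_0/L$, every site has $b\asymp n_k/\log N$ and
\begin{equation}\label{eq:small}
\sigma_k^2\asymp\frac1b+d\ell\gamma^2,\qquad \frac{d+\ell}{b}+d^2\ell\gamma^2\lesssim\frac1{C_0}.
\end{equation}

\begin{lemma}\label{lem:local}
Under Assumption~\ref{asp} and \eqref{eq:n}, suppose that $\|\beta^{(k)}\|\le B$. There is a $C\sigma_k$-sub-Gaussian vector $z^{(k)}$, depending only on the data and randomness of site $k$, such that
\[
\P\big(\|\hat\beta^{(k)}-\beta^{(k)}-z^{(k)}\|\le B/N\big)\ge1-2\eta.
\]
\end{lemma}

\begin{proof}
\emph{The design.} For a unit vector $x$, the Cauchy--Schwarz and Markov inequalities give
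\[
\E\big[\ip{x}{X}^2\mathbf 1\{\|X\|>R\}\big]\le\big(\E\ip{x}{X}^4\big)^{1/2}\big(Ld/R^2\big)^{1/2}\le\frac1{2L}
\]
once $C_R$ is large. Hence $(2L)^{-1}I\preceq\E\bar X\bar X^\top\preceq LI$. Let $H_j=b^{-1}\sum_{i\in I_j}\bar X_i\bar X_i^\top$. By \eqref{eq:small} and (F3) with $t=\log(2J/\eta)\le2\ell$, the event
\[
\mE=\big\{(4L)^{-1}I\preceq H_j\preceq2LI\text{ for all }j\in[J]\big\}
\]
has probability at least $1-\eta$. On $\mE$, the matrices $A_j=I-H_j/(2L)$ have norm at most $q=1-1/(8L^2)$.

\emph{The unclipped iteration.} Let $\theta_j'$ be the iterates computed with the same data and noise, but without $\Pi_\tau$. Then
\[
\theta_j'-\beta^{(k)}=A_j(\theta_{j-1}'-\beta^{(k)})+\zeta_j,\qquad
\zeta_j=\frac1{2L}\Big(\frac1b\sum_{i\in I_j}\bar X_i\xi_i+2R\tau\gamma\,G_j\Big).
\]
Thus $\theta_j'-\beta^{(k)}=a_j+z_j$, where
\[
a_j=-A_j\cdots A_1\beta^{(k)},\qquad z_j=\sum_{s=1}^jA_j\cdots A_{s+1}\zeta_s.
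\]
On $\mE$ we have $\|a_j\|\le Bq^j$, so $\|a_J\|\le B/N$. Condition on covariates for which $\mE$ holds. The $\zeta_s$ are then independent and sub-Gaussian, with squared parameter $\lesssim\|H_s\|/b+R^2\tau^2\gamma^2\lesssim\sigma_k^2$. Summing a geometric series shows that every $z_j$ is conditionally $C_1\sigma_k$-sub-Gaussian, where $C_1$ depends on $L$, $C_R$ and $C_\tau$. Put $z^{(k)}=z_J\mathbf 1_{\mE}$, which is $C_1\sigma_k$-sub-Gaussian unconditionally.

\emph{Clipping does not occur.} A record with $\bar X_i=0$ affects neither iteration. For any other $i\in I_j$,
\[
Y_i-\ip{X_i}{\theta_{j-1}'}=\xi_i-\ip{\bar X_i}{a_{j-1}}-\ip{\bar X_i}{z_{j-1}}.
\]
The vector $a_{j-1}$ is independent of $X_i$. Given covariates in $\mE$, the last term is $RC_1\sigma_k$-sub-Gaussian, and $RC_1\sigma_k\le1$ by \eqref{eq:small} once $C_0$ is large. So, for a constant $C_2$ that does not depend on $C_\tau$, each of the events
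\[
\{|\xi_i|>C_2\sqrt\ell\},\qquad\{|\ip{\bar X_i}{a_{j-1}}|>C_2\sqrt\ell\,\|a_{j-1}\|\},\qquad\mE\cap\{|\ip{\bar X_i}{z_{j-1}}|>C_2\sqrt\ell\}
\]
has probability at most $\eta/(3N)$. Take $C_\tau=C_2(B+2)$. With probability at least $1-2\eta$, the event $\mE$ holds and all these residuals lie in $[-\tau,\tau]$. Induction on $j$ then gives $\theta_j=\theta_j'$, so $\hat\beta^{(k)}-\beta^{(k)}-z^{(k)}=a_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Choice of $p$, $M$ and $B$.} At a site with $\|\beta^{(k)}\|\ge1$, we have $\E Y^2\ge\|\beta^{(k)}\|^2/L$ and $\E Y^4\lesssim\|\beta^{(k)}\|^4$. By the Paley--Zygmund inequality,
\[
\P\Big(Y^2>\frac{\|\beta^{(k)}\|^2}{2L}\Big)\ge\frac{(\E Y^2)^2}{4\E Y^4}\ge3p
\]
for some $p=p(L)>0$. By Markov's inequality, we can choose $M$ so that $\P(|Y|>M)\le p$ whenever $\|\beta^{(k)}\|\le L+1$. Let $B=(L+1)\vee M\sqrt{2L}$. Then $\P(|Y|>M)\ge3p$ whenever $\|\beta^{(k)}\|>B$.

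\emph{Privacy.} Each record enters at most one block average. That average has sensitivity at most $1/b$ for $I_0$, and at most $2R\tau/b$ for $I_j$ given $\theta_{j-1}$. By (F1) its noisy version is $(\epsilon,\delta)$-DP, and the rest of the computation is post-processing.

\emph{A good event.} The variable $F_k-\E F_k$ is $(1/b+\gamma^2)^{1/2}$-sub-Gaussian by Hoeffding's lemma. By \eqref{eq:small}, its absolute value is less than $p$ with probability at least $1-\eta$. Let $\bar\sigma=(\sum_{k\in\mA_0}\sigma_k^{-2})^{-1/2}$, and note that $1/N\lesssim\bar\sigma\le\sigma_0$ and $\sigma_k\le L\sigma_0$. By Lemma~\ref{lem:local} and (F2), if $C_\lambda$ is large then the following hold for all $k$, with probability at least $1-4(K+1)\eta$.
\begin{enumerate}[label=(\alph*)]
\item If $\|\beta^{(k)}\|\le L+1$ then $F_k\le2p$, and if $\|\beta^{(k)}\|>B$ then $F_k>2p$.
\item If $\|\beta^{(k)}\|\le B$ then $\|\hat\beta^{(k)}-\beta^{(k)}-z^{(k)}\|\le B/N$ and $\|\hat\beta^{(k)}-\beta^{(k)}\|\le\lambda$.
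\end{enumerate}

\emph{Accuracy.} Work on this event. The server averages points within $3\lambda$ of $\hat\beta^{(0)}$ and then projects onto a ball that contains $\beta$. Hence $\|\tilde\beta-\beta\|\le4\lambda\wedge2L$. This already proves \eqref{eq:upper} if $h>\lambda\wedge1$.

Suppose that $h\le\lambda\wedge1$. By (a) and (b), every $k\in\mA$ is selected. A source $k\notin\mA$ is rejected by (a) if $\|\beta^{(k)}\|>B$, and otherwise because $\|\hat\beta^{(k)}-\hat\beta^{(0)}\|>5\lambda-2\lambda$. So $\hat\mA=\mA$, and
\[
\|\tilde\beta-\beta\|\le h+\frac BN+\Big\|\sum_{k\in\mA_0}\frac{\bar\sigma^2}{\sigma_k^2}z^{(k)}\Big\|.
\]
The last sum has deterministic weights and independent terms, so it is $C\bar\sigma$-sub-Gaussian. By (F2), its norm is $\lesssim\bar\sigma\sqrt{d+\log(1/\eta)}$ outside a further event of probability $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

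Privacy enters only through the following lemma. Let $u(b)=b\wedge(b^2\epsilon_*^2/d)$.

\begin{lemma}\label{lem:corr}
Let $W_1,\dots,W_b$ be independent records, and let $s_i=s(W_i)\in\R^d$ satisfy $\E s_i=0$ and $\E s_is_i^\top\preceq LI$. Let $V\in\R^d$ be the bounded output of an $(\epsilon,\delta)$-DP map of these records, with $\epsilon\le1$. Then
\[
\E\Big\langle V,\sum_{i=1}^bs_i\Big\rangle\le2\sqrt{Ld\,u(b)}\;\|V\|_{L^2}.
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives the bound $\sqrt{Ldb}\,\|V\|_{L^2}$. It remains to show that $\E\ip{V}{s_i}\le2\sqrt L\,\epsilon_*\|V\|_{L^2}$ for each $i$.

Let $P$ be the law of $V$, and $P_w$ its law when $W_i$ is set to $w$. Averaging the definition of DP over the records gives $P_w(E)\le e^\epsilon P(E)+\delta$ and $P(E)\le e^\epsilon P_w(E)+\delta$ for \emph{every} $w$ and $E$. Fix $w$, let $f_w$ and $f$ be densities of $P_w$ and $P$ with respect to a common measure, and put $\rho=(f_w-e^\epsilon f)_++(f-e^\epsilon f_w)_+$. Then
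\[
|f_w-f|\le(e^\epsilon-1)f+\rho,\qquad\int\rho\le2\delta,\qquad\rho\le f_w+f.
\]
Since $e^\epsilon-1\le2\epsilon$, the first of these gives
\begin{equation}\label{eq:key}
\int\ip{v}{s(w)}\,\mathrm d(P_w-P)(v)\le2\epsilon\int|\ip{v}{s(w)}|\,\mathrm dP(v)+\|s(w)\|\int\|v\|\rho.
\end{equation}
The other two and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rem}
\int\|v\|\rho\le\Big(2\delta\int\|v\|^2\,\mathrm d(P_w+P)(v)\Big)^{1/2}.
\end{equation}
Insert \eqref{eq:rem} into \eqref{eq:key} and average over $w$ drawn from the law of $W_i$. The left side becomes $\E\ip{V}{s_i}$, because $\E s_i=0$. The first term on the right is at most $2\epsilon\sqrt L\,\|V\|_{L^2}$, because $\E|\ip{v}{s_i}|\le\sqrt L\|v\|$ for each fixed $v$. The second is at most $\sqrt{Ld}\cdot\sqrt{4\delta}\,\|V\|_{L^2}$, by Cauchy--Schwarz and because $P_w$ averages to $P$. The two terms sum to $2\sqrt L\,\epsilon_*\|V\|_{L^2}$.
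\end{proof}

\noindent\textbf{Step 1: A family indexed by a ball.} Let $\mS$ be either $\{0\}$ or $\mA_0$, and let $U=\sum_{k\in\mS}u(n_k)$. Put
\[
r=\frac14\sqrt{\frac d{LU}}\quad\text{if }\mS=\mA_0,\qquad\qquad r=h\wedge\frac14\sqrt{\frac d{LU}}\quad\text{otherwise}.
\]
The larger of the two radii is at least $\Psi(\epsilon_*)/(4\sqrt L)$, and we work with the corresponding $\mS$. Give the sites in $\mS$ a common coefficient $\theta$, the sites in $\mA\setminus\mS$ the coefficient $0$, and all other sites a fixed coefficient of norm greater than $r+h$. For $\|\theta\|\le r$ this is a point of $\Theta(\mA,h)$ with $\beta=\theta$. Replacing $\hat\beta$ by $\Pi_r(\hat\beta)$ cannot increase the error at these points, so we assume that $\|\hat\beta\|\le r$.

\medskip
\noindent\textbf{Step 2: The mean of the estimator has small divergence.} List the messages of all sites as $Z_1,Z_2,\dots$, round by round. Let $D_m$ be the batch used for $Z_m$, and $b_m$ its size. Write $\sum'$ for a sum over the messages sent from $\mS$. For such a message, the score of the batch is $S_m=\sum_{i\in D_m}X_i(Y_i-\ip{X_i}{\theta})$. Its summands $X_i\xi_i$ have mean zero and second-moment matrix at most $LI$.

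Let $g(\theta)=\E_\theta\hat\beta$. As $\hat\beta$ is bounded and $\E\|X\|<\infty$, we may differentiate the Gaussian likelihood under the integral sign. So $g$ is continuously differentiable and
\[
\dv g(\theta)=\sum\nolimits'\E_\theta\ip{\hat\beta}{S_m}.
\]
Fix $\theta$ and set $\Delta_m=\E[\hat\beta\mid Z_{\le m}]-\E[\hat\beta\mid Z_{<m}]$. Later messages use other batches, so $\hat\beta$ and $D_m$ are conditionally independent given $Z_{\le m}$. Also, $S_m$ is centred and independent of $Z_{<m}$. Therefore
\[
\E\ip{\hat\beta}{S_m}=\E\big\langle\E[\hat\beta\mid Z_{\le m}],S_m\big\rangle=\E\ip{\Delta_m}{S_m}.
\]
Given $Z_{<m}$, the increment $\Delta_m$ is a bounded function of $Z_m$, and hence an $(\epsilon,\delta)$-DP function of $D_m$. Lemma~\ref{lem:corr}, applied conditionally, and Jensen's inequality give $\E\ip{\Delta_m}{S_m}\le2\sqrt{Ld\,u(b_m)}\,\|\Delta_m\|_{L^2}$.

Martingale increments are orthogonal, so $\sum_m\|\Delta_m\|_{L^2}^2\le\E\|\hat\beta\|^2\le r^2$. Since $u(b)/b$ is non-decreasing, $u$ is superadditive, so $\sum'u(b_m)\le U$. By the Cauchy--Schwarz inequality,
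\begin{equation}\label{eq:div}
\dv g(\theta)\le2r\sqrt{LdU}\le d/2.
\end{equation}

\medskip
\noindent\textbf{Step 3: Small divergence forces bias.} By the divergence theorem, the average of $\ip{g(\theta)}{\theta/r}$ over the sphere $\|\theta\|=r$ equals $r/d$ times the average of $\dv g$ over the ball. By \eqref{eq:div} this is at most $r/2$. Hence some $\theta$ on the sphere satisfies
\[
\E_\theta\|\hat\beta-\theta\|\ge\ip{\theta-g(\theta)}{\theta/r}\ge r/2.
\]
The error never exceeds $2r$, so $r/2\le r/4+(7r/4)\,\P_\theta(\|\hat\beta-\theta\|\ge r/4)$. This probability is therefore at least $1/7$. \qed

\subsection{Auxiliary results}\label{app:aux}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \citep[Theorem A.1]{DR}. Let $\epsilon,\delta\in(0,1)$. Suppose that changing one record moves a vector statistic by at most $\Delta$ in Euclidean norm. Adding independent centred Gaussian noise with standard deviation $\Delta\sqrt{2\log(2/\delta)}/\epsilon$ to each coordinate makes it $(\epsilon,\delta)$-DP.
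\item \citep[Theorem 2.1]{HKZ}. If $z\in\R^d$ is $\sigma$-sub-Gaussian and $t>0$, then $\P(\|z\|>2\sigma\sqrt{d+t})\le e^{-t}$.
\item \citep[Theorem 5.39 and Remark 5.40]{V}. Let $X_1,\dots,X_b\in\R^d$ be i.i.d., not necessarily centred, with $\|\ip{x}{X_1}\|_{\psi_2}\le L\|x\|$ for all $x$. If $t>0$ and $d+t\le b$, then $\|b^{-1}\sum_iX_iX_i^\top-\E X_1X_1^\top\|\le C\sqrt{(d+t)/b}$ with probability at least $1-2e^{-t}$.
\end{enumerate}

\section{Technical Details of Section~\ref{sec:ext}}\label{app:mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Follow Appendix~\ref{app:lower} with $d=L=1$ and $U=\sum_{k\in\mS}u_k(\epsilon)$, and with $1/12$ in place of $1/4$ in the definition of $r$. Only \eqref{eq:div} needs a new justification.

Call a site $k\in\mS$ \emph{small} if $n_k\epsilon^2<1$. For such a site, $\epsilon<1$ and $u_k(\epsilon)=n_k^2\epsilon^2$. Since $|\Delta_m|\le2r$, we may replace \eqref{eq:rem} by $\int|v|\rho\le4r\delta$. For the messages of small sites this gives
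\[
\E[\Delta_mS_m]\le2b_m\epsilon\|\Delta_m\|_{L^2}+4r\delta b_m.
\]
At the other sites $u_k(\epsilon)=n_k$, and we use $\E[\Delta_mS_m]\le\sqrt{b_m}\,\|\Delta_m\|_{L^2}$. Each small site has $n_k\le\sqrt U/\epsilon$. Summing as before,
\[
g'(\theta)\le2r\sqrt U+4r\delta(K+1)\frac{\sqrt U}{\epsilon}\le6r\sqrt U\le\frac12.
\]
Step 3 now applies, with $r/4\ge\Psi(\epsilon)/48$.
\end{proof}

\end{document}
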